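\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Model}{\mathfrak{S}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Deterministic Non-linear Restricted Isometries for Sparse Vectors\\ with $k\,\mathrm{polylog}\,n$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many measurements are needed to preserve sparse vectors when the measurement operator may be non-linear but must be Lipschitz. For every $1\le p<\infty$ and $0<\delta<1$, we give a \emph{deterministic} construction of a $(1+\delta)$-Lipschitz operator from $\ell_p^n$ to $\ell_p^m$, with $m\le Ck(\log n)^c$, that preserves all distances between $k$-sparse vectors up to a factor $1\pm\delta$. The exponent $c$ is absolute, and $C$ depends only on $p$ and $\delta$. The operator has a decoder that is robust to noise and $\ell_p/\ell_p$ instance optimal for all signals at once. For fixed $p$ and $\delta$, both are computed in $n^{1+o(1)}$ real operations. The case $p=2$ solves the non-linear version of the problem of explicit restricted isometries; the problem for matrices remains open. A non-explicit variant has the optimal order $k\log(\ee n/k)$ for every finite $p$.
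\end{abstract}

\section{Introduction}

Compressive sensing rests on operators that reduce the dimension while nearly preserving distances between simple signals. This is the \emph{Restricted Isometry Property} (RIP). Keriven and Gribonval \cite{KG} showed that its role does not depend on linearity: for an arbitrary operator, an instance optimal decoder exists exactly when a lower RIP holds. They recall that no deterministic matrices are known to have the RIP with an optimal number of rows, and they end by asking for efficient decoders. We show that, for sparse signals, their non-linear framework contains operators that are deterministic, optimal up to logarithmic factors, and fast to decode.

Fix $1\le p<\infty$ and write $\norm{\cdot}$ for the $\ell_p$ norm. A signal $x\in\RR^n$ is observed through
\[
y=\Psi(x)+e\in\RR^m,
\]
where $e$ is noise and $\Psi$ is a map that we may design. The model $\Model_k$ is the set of vectors whose number $\norm{x}_0$ of non-zero entries is at most $k$. The modelling error is $d(x,\Model_k)=\min_{x'\in\Model_k}\norm{x-x'}$.

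\paragraph{Three limits of linear measurements.}
First, random matrices have the RIP in $\ell_2$ with $O(k\log(\ee n/k))$ rows \cite{BDDW}, but finding explicit ones with $k\,\mathrm{polylog}\,n$ rows is a long-standing problem \cite{Tao}. Second, for $p\notin\{1,2\}$ and $n$ large compared with $k$, every matrix with the RIP in $\ell_p$ has $\Omega(k^p)$ rows \cite{AGR}. Third, for $p=2$, a linear operator that allows every $x$ to be decoded with error $O(d(x,\Model_k))$ has $\Omega(n)$ rows \cite{CDD}.

\paragraph{Non-linear measurements.}
Theorem \ref{thm:explicit} removes all three limits with one construction. The difficulty lies in the regularity that the RIP requires. One can list the $k$ largest entries of $x$ with their positions, or store them in a hash table, but such an encoding jumps when two entries compete for a place. We replace the hard decisions of a hash table by gradual ones, and prove that the resulting distortion does not grow with the number of tables (Proposition \ref{prop:scatter}).

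Our operators have to read the signal, so they are meant for digital compression rather than physical acquisition. Their constants are very large, and they do not yield new RIP matrices.

\paragraph{Outline of the paper.}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} states the two main theorems, and Section \ref{sec:construction} describes the construction. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Explicit matrices.}
Constructions based on coherence, such as DeVore's \cite{DeVore}, need about $k^2$ rows in $\ell_2$. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} first lowered this exponent. The best result we know is that of K\"ummerle and Mixon \cite{KM}, with $k=m^{2/3-o(1)}$. In $\ell_1$, adjacency matrices of lossless expanders have the RIP \cite{BGIKS}, so the graphs of \cite{CRVW,GUV} give explicit matrices with $k\exp(O((\log\log n)^3))$ or $k^{1+\alpha}\mathrm{polylog}\,n$ rows.

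\paragraph{Non-linear operators.}
The equivalence in \cite{KG} extends the linear theory of \cite{CDD,BDPPG}. Chen and Maleki \cite{CM} study instance optimal algorithms for given non-linear observation models. Closest to our setting, Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} restrict an RIP matrix to $\Model_k$ and extend it by Kirszbraun's theorem, which gives uniform $\ell_2/\ell_2$ instance optimality. This needs an RIP matrix to start with and is specific to $p=2$. Silwal, Woodruff and Zhang \cite{SWZ} embed a finite set $X$ of non-negative $k$-sparse vectors of $\ell_p$ in dimension $O(\delta^{-2}k\log(k|X|))$ by a random non-linear map. This is quadratic in $k$ when $X$ contains all supports.

\paragraph{Hashing in rounds.}
Several ingredients of our construction are known. Placing keys in rounds, with a disperser that halves the number of unplaced keys, comes from online matching \cite{MRS,Teutsch}. Berger, Kuszmaul, Polak, Tidor and Wein \cite{BKPTW} use such rounds to embed sparse \emph{binary} vectors in Hamming space with polylogarithmic distortion. Indyk \cite{Indyk} combines extractor-based hashing with a small code in each bucket. Rotating slowly on a logarithmic scale is a classical source of near-isometries \cite{John}. Our contribution is a continuous placement rule that handles real entries of arbitrary magnitudes and signs with distortion close to one.

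\section{The non-linear RIP with few measurements}\label{sec:main}

We use the lower RIP of \cite{KG}, with no additive error, together with an upper bound on the whole space.

\begin{definition}[Non-linear RIP]
An operator $\Psi:\RR^n\to\RR^m$ satisfies the RIP of order $k$ with constant $\delta\in(0,1)$ if
\begin{align}
\norm{\Psi(x)-\Psi(x')}&\ge(1-\delta)\norm{x-x'}&&\text{for all }x,x'\in\Model_k,\label{eq:lower}\\
\norm{\Psi(x)-\Psi(x')}&\le(1+\delta)\norm{x-x'}&&\text{for all }x,x'\in\RR^n.\label{eq:upper}
\end{align}
\end{definition}

\begin{definition}[Robust decoder]
A decoder $\Delta:\RR^m\to\RR^n$ is $L$-robust on $\Model_k$ if $\norm{x-\Delta(\Psi(x)+e)}\le L\norm{e}$ for all $x\in\Model_k$ and $e\in\RR^m$.
\end{definition}

Under \eqref{eq:upper}, replacing $x$ by its nearest point in $\Model_k$ changes the measurements by at most $2d(x,\Model_k)$. An $L$-robust decoder is therefore instance optimal, with the same norm on both sides:
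\begin{equation}\label{eq:iop}
\norm{x-\Delta(\Psi(x)+e)}\le(1+2L)\,d(x,\Model_k)+L\norm{e}\qquad\text{for all }x\in\RR^n,\ e\in\RR^m.
\end{equation}

From now on $n\ge4$ and $1\le k\le n$. The letter $c$ denotes absolute constants, $C_p$ constants depending only on $p$, and $C$ constants depending only on $p$ and $\delta$. Their values may change from line to line.

\subsection{Deterministic operator}

We call a map \emph{explicit} if, for fixed $p$ and $\delta$, a deterministic polynomial-time algorithm evaluates it given only $n$, $k$ and the argument. We count arithmetic operations, comparisons and powers with a fixed real exponent at unit cost.

\begin{theorem}[Explicit RIP with a fast instance optimal decoder]\label{thm:explicit}
Let $1\le p<\infty$ and $0<\delta<1$. There is an explicit operator $\Psi:\RR^n\to\RR^m$ with
\[
m\le C\,k\,(\log n)^c
\]
that satisfies the RIP of order $k$ with constant $\delta$. It has an explicit decoder $\Delta$ that satisfies \eqref{eq:iop} with $L=512$. For fixed $p$ and $\delta$, both maps are evaluated in $n^{1+o(1)}$ operations.
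\end{theorem}

The proof is in Appendix \ref{app:explicit}. Its only external inputs are three published families of graphs, stated in Section \ref{sec:assemble}.

\subsection{From near-optimal to optimal}

With graphs given by the probabilistic method, the same mechanism reaches the optimal order. The following result is proved in Appendix \ref{app:optimal}.

\begin{theorem}[Optimal number of measurements in $\ell_p$]\label{thm:optimal}
Let $1\le p<\infty$ and $0<\delta<1$. There exists an operator $\Psi:\RR^n\to\RR^m$ with $m\le Ck\log(\ee n/k)$ that satisfies the RIP of order $k$ with constant $\delta$.
\end{theorem}

The cases $p=1$ and $p=2$ were known \cite{BGIKS,CDPW}. For the other values of $p$, the bound should be compared with the $\Omega(k^p)$ rows that matrices need. By \cite[Theorem 1]{KG}, a minimizer of $\norm{\Psi(x')-y}$ over $x'\in\Model_k$ recovers every $x$ with error at most $\frac{3+\delta}{1-\delta}d(x,\Model_k)+\frac{2}{1-\delta}\norm{e}$. We do not claim an efficient decoder for this operator.

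\begin{remark}[Optimality]
The usual packing bound applies to non-linear maps. There are at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ with pairwise intersections smaller than $k/2$ \cite[Lemma 10.12]{FR}. Their indicator vectors have norm $k^{1/p}$ and are $k^{1/p}$-separated. Comparing volumes in $\RR^m$, the RIP gives $(\frac{3+\delta}{1-\delta})^m\ge(n/4k)^{k/2}$. Also $m\ge k$, since $\RR^m$ contains a bi-Lipschitz copy of $\RR^k$. Hence $m\ge k\log(\ee n/k)/C$.
\end{remark}

\section{Construction of the operators}\label{sec:construction}

We first recall a matrix that is adequate for very sparse vectors. We then build a non-linear map that scatters a signal into very sparse blocks, and finally combine the two.

\subsection{Linear part}

The matrix below is DeVore's \cite{DeVore}, with a standard median decoder. Appendix \ref{app:inner} checks the $\ell_p$ estimates that we need.

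\begin{proposition}\label{prop:inner}
For every integer $b\ge1$ there are a prime $q\le Cb^p\log n$ and a matrix $\Phi\in\RR^{q^2\times n}$, with $q$ non-zero entries per column, such that
\[
(1-\delta)\norm{w}\le\norm{\Phi w}\le(1+\delta)\norm{w}\qquad\text{whenever }\norm{w}_0\le2b.
\]
It has a decoder that is $8$-robust on $\Model_b$. The same holds for any set of $n'$ columns, and then both maps are evaluated deterministically in $(n'+1)q^c$ operations.
\end{proposition}

\subsection{Non-linear part}

A \emph{system of degree $D$} is a finite family of subsets of $[n]=\{1,\dots,n\}$, called \emph{buckets}, such that each index lies in exactly $D$ of them. Repetitions are allowed. An \emph{edge} is a pair $(i,B)$ with $i\in B$.

Fix a small $\eta>0$. Our map consists of layers $t=1,\dots,J$. Layer $t$ has its own system, of degree $D=D_t$, and its own threshold $b=b_t\ge1$. We put $\tau=t^{-2}$. Given an input $z\in\RR^n$ and an edge $(i,B)$ with $z_i\ne0$, define the \emph{soft rank}
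\begin{equation}\label{eq:rank}
r_{iB}=\sum_{j\in B}\min\big(1,|z_j/z_i|^{4p}\big).
\end{equation}
It counts the entries of the bucket that are at least as large as $|z_i|$, and counts the smaller ones fractionally. The \emph{gate} of the edge and the mean opening of the gates of $i$ are
\begin{equation}\label{eq:gate}
s_{iB}=\min\Big(1,\max\big(0,(1+\tau)(b/r_{iB})^\eta-\tau\big)\Big),\qquad
\sigma_i=\frac1D\sum_{B\ni i}s_{iB}^p.
\end{equation}
For $\sigma\in[0,1]$ let
\[
\mu(\sigma)=\max(0,1-2\sigma),\qquad
\lambda(\sigma)=\Big(\frac{1-\mu(\sigma)^p}{\sigma}\Big)^{1/p},\qquad\lambda(0)=(2p)^{1/p}.
\]
Both functions are $C_p$-Lipschitz, and $1\le\lambda^p\le2p$. The layer outputs a \emph{deposit} $u$ on the edges and a \emph{remainder} $z'$:
\begin{equation}\label{eq:layer}
u_{iB}=D^{-1/p}\lambda(\sigma_i)\,s_{iB}\,z_i,\qquad z'_i=\mu(\sigma_i)\,z_i.
\end{equation}
Both are set to zero when $z_i=0$. By construction,
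\begin{equation}\label{eq:conserve}
\sum_{B\ni i}|u_{iB}|^p+|z'_i|^p=|z_i|^p.
\end{equation}

The first layer receives $x$, and each later layer receives the remainder of the previous one. Let $T(x)$ be the vector of all deposits. Its \emph{row} $T_i(x)$ collects the deposits of index $i$ in all layers. Its \emph{blocks} are the vectors $(u_{iB})_{i\in B}$, one for each bucket of each layer. We say that $x$ is \emph{absorbed} if the last remainder is zero.

The next result, proved in Appendix \ref{app:scatter}, is the core of the paper.

\begin{proposition}\label{prop:scatter}
There is $\eta_p\in(0,\frac1{4p}]$, depending only on $p$, such that the following holds with $\eta=\eta_p\delta^p$, for any number of layers, any systems and any thresholds.
\begin{enumerate}
\item For all $x,x'\in\RR^n$, we have $\norm{T(x)-T(x')}^p\le(1+\delta^p)\norm{x-x'}^p$.
\item If $x$ and $x'$ are absorbed, then $\norm{T(x)-T(x')}\ge(1-\delta)\norm{x-x'}$. A $2$-Lipschitz map, computable in linear time, recovers every absorbed $x$ from $T(x)$.
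\item For every $x\in\RR^n$, each block of layer $t$ has at most $\bar b_t=b_t(1+t^2)^{1/\eta}$ non-zero entries.
\item In any layer, if $z'_i\ne0$, then $z_i\ne0$ and more than half of the buckets of $i$ contain more than $b$ non-zero entries of $z$.
\end{enumerate}
\end{proposition}

The main point is that $\eta$ does not depend on $J$. Perturbing one entry moves the gates of the others, but this effect is small compared with the part of the perturbation that is deposited in the same layer, up to a summable error. Since each part is deposited only once, the errors of the layers telescope.

\subsection{Assembling the parts}\label{sec:assemble}

It remains to choose systems that absorb all sparse vectors. Let $N(S)$ be the family of buckets that meet a set $S\subset[n]$. A system of degree $D$ is a \emph{$(K,\varepsilon)$-expander} if $|N(S)|\ge(1-\varepsilon)D|S|$ whenever $|S|\le K$. Put $H(a)=\exp\big((\log\log(16a))^3\big)$ for $a\ge1$.

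For all powers of two $K\le n$, the following systems exist, and each bucket of a given index is computable deterministically in time $(\log n)^c$.
\begin{itemize}
\item[(G1)] A union of $D\le(\log n)^c$ partitions of $[n]$, each into at most $2K$ parts, such that $|N(S)|\ge K$ whenever $|S|\ge K$. The degree $D$ does not depend on $K$. This is the disperser of Ta-Shma, Umans and Zuckerman \cite{TUZ}, in the form of \cite[Disperser Lemma]{Teutsch}.
\item[(G2)] A $(K,1/4)$-expander of degree at most $c(\log n)^4$ with at most $cK^2(\log n)^{12}$ buckets \cite[Theorem 1.3 with $\alpha=1$]{GUV}.
\item[(G3)] A $(K,1/4)$-expander of degree at most $H(n/K)^c$ with at most $KH(n/K)^c$ buckets \cite[Section 7]{CRVW}. When $n/K$ is bounded, singletons suffice.
\end{itemize}
The cited papers give bipartite graphs. We have taken one bucket for each pair (edge label, right vertex). This removes multiple edges, multiplies the number of right vertices by at most $D$, and cannot decrease $|N(S)|$.

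Using (G2) or (G3) in the layers and applying $\Phi$ to each block gives two operators, analysed in Appendix \ref{app:two}.

\begin{proposition}\label{prop:two}
Let $k\le n$ be powers of two. There are two explicit operators that satisfy the RIP of order $k$ with constant $\delta$ and have explicit decoders that are $16$-robust on $\Model_k$.
\begin{enumerate}
\item The first has $m\le Ck^2(\log n)^{14}$ and $\norm{\Psi(x)}_0\le C(\log n)^5\norm{x}_0$ for all $x\in\Model_k$. Encoding and decoding take $(n+m)(\log n)^C$ operations.
\item The second has $m\le Ck(\log n)^2H(n/k)^c$. Encoding and decoding take $n^{1+o(1)}$ operations.
\end{enumerate}
\end{proposition}

The operator of Theorem \ref{thm:explicit} has three stages. The systems (G1) scatter $x$ into blocks of polylogarithmic sparsity. The first operator of Proposition \ref{prop:two} shortens each block while creating few non-zero entries. The result is then only polylogarithmically longer than its sparsity bound, which is the regime where the second operator is efficient.

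\section{Conclusion}

For sparse vectors in $\ell_p$, $1\le p<\infty$, the non-linear RIP can be achieved deterministically with $k\,\mathrm{polylog}\,n$ measurements, together with a fast decoder that is instance optimal for all signals. If explicitness is not required, the exact order is $k\log(\ee n/k)$.

We have not optimized the exponent $c$, and we do not know whether an explicit operator can reach $O(k\log(\ee n/k))$. The only non-constructive step in Theorem \ref{thm:optimal} is the choice of the expanders. The construction also relies on the coordinate structure of the model, and it would be interesting to find an analogue for low-rank matrices.

\begin{thebibliography}{99}
\bibitem{AGR} Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn. Restricted isometry property for general $p$-norms. \emph{SoCG}, 2015. arXiv:1407.2178.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 2008.
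\bibitem{BKPTW} A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. \emph{ICALP}, 2022.
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton Conference}, 2008.
\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova. Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.} 159, 2011.
\bibitem{BDPPG} A. Bourrier, M. Davies, T. Peleg, P. P\'erez and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson. Randomness conductors and constant-degree lossless expanders. \emph{STOC}, 2002.
\bibitem{CM} J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.
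\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.} 22, 2009.
\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{DeVore} R. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23, 2007.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56, 2009.
\bibitem{Indyk} P. Indyk. Explicit constructions for compressed sensing of sparse signals. \emph{SODA}, 2008.
\bibitem{John} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{KG} N. Keriven and R. Gribonval. Instance optimal decoding and the restricted isometry property. arXiv:1802.09905, 2018.
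\bibitem{KM} C. K\"ummerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.
\bibitem{MRS} D. Musatov, A. Romashchenko and A. Shen. Variations on Muchnik's conditional complexity theorem. \emph{Theory Comput. Syst.} 49, 2011.
\bibitem{SWZ} S. Silwal, D. P. Woodruff and Q. Zhang. Beyond worst-case dimensionality reduction for sparse vectors. \emph{ICLR}, 2025.
\bibitem{TUZ} A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. \emph{Combinatorica} 27, 2007.
\bibitem{Tao} T. Tao. Open question: deterministic UUP matrices. Blog post, \emph{What's new}, 2007.
\bibitem{Teutsch} J. Teutsch. Short lists for shortest descriptions in short time. \emph{Comput. Complexity} 23, 2014. arXiv:1212.6104.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:inner}}\label{app:inner}

Let $d=\lceil\log_2n\rceil$, and let $q$ be the least prime that is at least $4(2b)^pd/\delta$. Let $f_1,\dots,f_n$ be the first $n$ polynomials over $\mathbb F_q$ of degree less than $d$, in lexicographic order. Call the $q$ points $(\xi,f_i(\xi))\in\mathbb F_q^2$ the \emph{cells} of $i$. Column $i$ of $\Phi$ equals $q^{-1/p}$ on these cells and zero elsewhere.

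Two indices share fewer than $d$ cells. So if $|S|\le2b$, each $i\in S$ shares at most $2bd\le q/4$ cells with the other members of $S$. For $w$ supported in $S$, we keep only the unshared cells to get a lower bound, and use H\"older's inequality in the shared cells to get an upper bound:
\[
\Big(1-\frac{2bd}{q}\Big)\norm{w}^p\le\norm{\Phi w}^p\le\Big(1+(2b)^{p-1}\frac{2bd}{q}\Big)\norm{w}^p.
\]
This gives the norm estimates.

Now let $y=\Phi w+e$ with $w\in\Model_b$. Let $\tilde w_i$ be the median of $q^{1/p}y$ over the cells of $i$. The decoder returns the vector $\hat w$ that keeps the $b$ entries of $\tilde w$ of largest magnitude. Let $S$ be the union of the supports of $w$ and $\hat w$, and fix $i\in S$. On at least half of the cells of $i$, the value of $q^{1/p}y$ is at distance at least $|\tilde w_i-w_i|$ from $w_i$. At least $q/4$ of these cells are unshared, and there $q^{1/p}y-w_i=q^{1/p}e$. Summing over these cells and over $i\in S$ gives $\norm{\tilde w_S-w}^p\le4\norm{e}^p$, where $\tilde w_S$ is the restriction to $S$. Since $\hat w$ is a best $b$-term approximation of $\tilde w_S$,
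\[
\norm{\hat w-w}\le2\norm{\tilde w_S-w}\le8\norm{e}.
\]
The argument applies to any subset of the columns, and the operation count is immediate. \qed

\section{Proof of Proposition \ref{prop:scatter}}\label{app:scatter}

Assume $\eta\le1/(4p)$. The constants $C_p$ below do not depend on $\eta$.

\paragraph{Items (iii) and (iv).}
By \eqref{eq:gate}, $s_{iB}>0$ implies $r_{iB}<\bar b_t$. Among the indices with a non-zero deposit in $B$, take one for which $|z_i|$ is smallest. Its soft rank is at least the number of these indices, which proves (iii).

If $B$ contains at most $b$ non-zero entries, then $r_{iB}\le b$ and $s_{iB}=1$ for each of them. If this happens in at least half of the buckets of $i$, then $\sigma_i\ge1/2$ and $z'_i=0$. This proves (iv).

\paragraph{A weighted inequality in one bucket.}
Put $\omega_{iB}=s_{iB}+\tau$. This is $(1+\tau)(b/r_{iB})^\eta$ truncated to $[\tau,1+\tau]$, so $\log\omega_{iB}$ is an $\eta$-Lipschitz function of $\log r_{iB}$.

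Fix $z$ and $B$. Let $i$ and $j$ range over the indices of $B$ where $z$ is non-zero, and put $\rho_{ij}=|z_j/z_i|$. For a non-negative vector $w$, define
\[
(P_Bw)_i=\frac1{r_{iB}}\sum_{j:\,\rho_{ij}\le1}\rho_{ij}^{4p-1}w_j.
\]

\begin{lemma}\label{lem:bucket}
For $1\le\gamma\le p$, we have $\sum_i\omega_{iB}^\gamma(P_Bw)_i^\gamma\le7\sum_j\omega_{jB}^\gamma w_j^\gamma$.
\end{lemma}

\begin{proof}
We drop the index $B$. For fixed $i$, the weights $\rho_{ij}^{4p}/r_i$ with $\rho_{ij}\le1$ have sum at most one. Jensen's inequality therefore gives
\[
(Pw)_i^\gamma\le\frac1{r_i}\sum_{j:\,\rho_{ij}\le1}\rho_{ij}^{4p-\gamma}w_j^\gamma.
\]
If $\rho_{ij}\le1$, a termwise comparison in \eqref{eq:rank} shows that $r_i\le r_j\le\rho_{ij}^{-4p}r_i$. Hence $\omega_i\le\rho_{ij}^{-4p\eta}\omega_j\le\omega_j/\rho_{ij}$. As $4p-2\gamma\ge2p$, we obtain
\[
\sum_i\omega_i^\gamma(Pw)_i^\gamma\le\sum_j\omega_j^\gamma w_j^\gamma\sum_{i:\,\rho_{ij}\le1}\frac{\rho_{ij}^{2p}}{r_i}.
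\]
Fix $j$ and, for each integer $\ell\ge0$, let $I_\ell=\{i:\ee^{-\ell-1}<\rho_{ij}^{4p}\le\ee^{-\ell}\}$. The numbers $|z_i|^{4p}$, $i\in I_\ell$, are within a factor $\ee$ of each other, so $r_i\ge|I_\ell|/\ee$ on $I_\ell$. The inner sum is thus at most $\ee\sum_{\ell\ge0}\ee^{-\ell/2}<7$.
\end{proof}

\paragraph{Differentiation along a path.}
Let the input of a layer follow a Lipschitz path $z(\theta)$, $0\le\theta\le1$. A dot denotes the derivative in $\theta$, and $v=\dot z$. On the open set where $z_i\ne0$, all quantities attached to $i$ are locally Lipschitz.

The $j$-th term of \eqref{eq:rank} has derivative zero if $z_j=0$ or $\rho_{ij}>1$. Otherwise its derivative is at most $4p\rho_{ij}^{4p}(|v_i/z_i|+|v_j/z_j|)$ in absolute value. Moreover $|\dot s_{iB}|\le\eta\,\omega_{iB}|\dot r_{iB}|/r_{iB}$. So, almost everywhere on this open set,
\begin{equation}\label{eq:sdot}
|z_i\dot s_{iB}|\le\eta\,\omega_{iB}\,g_{iB},\qquad\text{where }g_{iB}=4p\big(|v_i|+(P_B|v|)_i\big).
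\end{equation}

In particular, the outputs \eqref{eq:layer} attached to $i$ have bounded derivatives on this set. They are continuous and vanish outside it, so they are Lipschitz on $[0,1]$. By induction, a Lipschitz path of signals gives Lipschitz paths in all layers.

A Lipschitz function has derivative zero almost everywhere on its zero set. Thus, for almost every $\theta$, the indices with $z_i=0$ contribute nothing to $v$, $\dot u$ or $\dot z'$, and we omit them from all sums. For the same reason, $\dot u_{iB}=0$ almost everywhere on the set where $u_{iB}=0$.

\paragraph{One layer.}
Define
\[
W_i=\frac1D\sum_{B\ni i}\omega_{iB}^p,\qquad
G_i^p=\frac1D\sum_{B\ni i}\omega_{iB}^pg_{iB}^p,\qquad
a_i^p=\lambda(\sigma_i)^p\sigma_i=1-\mu(\sigma_i)^p.
\]
We have $W_i\le2^p$ and $a_i^p\le2pW_i$. Since $\sigma_i\le a_i^p$ and $\tau\le1$, we also have $W_i\le2^p(a_i^p+\tau)$. Put $E=\sum_ia_i^p|v_i|^p$. Summing Lemma \ref{lem:bucket} with $\gamma=p$ over the buckets gives
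\begin{equation}\label{eq:G}
\sum_iG_i^p\le C_p\sum_iW_i|v_i|^p,\qquad\text{and}\qquad\sum_iW_i|v_i|^p\le2^p\big(E+\tau\norm{v}^p\big).
\end{equation}
By \eqref{eq:sdot} and H\"older's inequality,
\begin{equation}\label{eq:sigmadot}
|z_i\dot\sigma_i|\le\frac{p\eta}{D}\sum_{B\ni i}\omega_{iB}^pg_{iB}\le p\eta\,W_i^{1-1/p}G_i.
\end{equation}
Differentiating \eqref{eq:layer}, we get
\[
\Big(\sum_{B\ni i}|\dot u_{iB}|^p\Big)^{1/p}\le a_i|v_i|+C_p\eta\,G_i,\qquad
|\dot z'_i|\le\mu(\sigma_i)|v_i|+C_p\eta\,W_i^{1-1/p}G_i.
\]
We raise both bounds to the power $p$, using $(X+Y)^p\le X^p+C_p(X^{p-1}Y+Y^p)$ for $X,Y\ge0$. In both cases the mixed term is at most $C_p\eta\,(W_i^{1/p}|v_i|)^{p-1}G_i$. Young's inequality then yields
\begin{align*}
\sum_{B\ni i}|\dot u_{iB}|^p&\le a_i^p|v_i|^p+C_p\eta\big(W_i|v_i|^p+G_i^p\big),\\
|\dot z'_i|^p&\le(1-a_i^p)|v_i|^p+C_p\eta\big(W_i|v_i|^p+G_i^p\big).
\end{align*}
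Sum over $i$ and use \eqref{eq:G}. With $\kappa=C_p\eta$ for a suitable $C_p$, we find
\begin{align}
\norm{\dot u}^p&\le(1+\kappa)E+\kappa\tau\norm{v}^p,\label{eq:dep}\\
\norm{\dot z'}^p&\le(1+\kappa\tau)\norm{v}^p-(1-\kappa)E.\label{eq:rem}
\end{align}

\paragraph{Item (i).}
Choose $\eta_p$ so that $\eta=\eta_p\delta^p$ gives $28\kappa\le\delta^p$. Let the signal follow the segment from $x'$ to $x$, and put $V=\norm{x-x'}^p$. Write $v^t$, $u^t$ and $E_t$ for the quantities of layer $t$, so that $\norm{v^1}^p=V$.

Since $\sum_tt^{-2}\le2$, inequality \eqref{eq:rem} gives $\norm{v^t}^p\le\ee^{2\kappa}V\le3V$ for all $t$. Summing \eqref{eq:rem} over $t$ then gives $(1-\kappa)\sum_tE_t\le(1+6\kappa)V$. By \eqref{eq:dep},
\[
\sum_t\norm{\dot u^t}^p\le\Big(\frac{(1+\kappa)(1+6\kappa)}{1-\kappa}+6\kappa\Big)V\le(1+28\kappa)V\le(1+\delta^p)V.
\]
Integrating the speed of the path proves (i). We record for later use that
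\begin{equation}\label{eq:total}
\sum_t\big(E_t+t^{-2}\norm{v^t}^p\big)\le14\,\norm{x-x'}^p.
\end{equation}

\paragraph{Item (ii).}
The gates depend only on magnitudes, so $T_i(x)=\operatorname{sign}(x_i)\,T_i(|x|)$. Let $x$ and $x'$ be absorbed, and put $U_i=T_i(|x|)$ and $U'_i=T_i(|x'|)$. By \eqref{eq:conserve}, $\norm{U_i}=|x_i|$ and $\norm{U'_i}=|x'_i|$. Define
\[
d_i=\big||x_i|-|x'_i|\big|,\qquad h_i=\norm{U_i-U'_i}-d_i\ge0.
\]
We have $h_i^p\le\norm{U_i-U'_i}^p-d_i^p$. Item (i), applied to $|x|$ and $|x'|$, therefore gives
\[
\norm{h}^p\le\delta^p\sum_id_i^p\le\delta^p\norm{x-x'}^p.
\]
If $x_ix'_i\ge0$, then $\norm{T_i(x)-T_i(x')}\ge d_i=|x_i-x'_i|$. If $x_ix'_i<0$, then
\[
\norm{T_i(x)-T_i(x')}=\norm{U_i+U'_i}\ge2\max(|x_i|,|x'_i|)-\norm{U_i-U'_i}=|x_i-x'_i|-h_i.
\]
By Minkowski's inequality, $\norm{T(x)-T(x')}\ge\norm{x-x'}-\norm{h}\ge(1-\delta)\norm{x-x'}$.

Finally, map each row $U$ to $\norm{U_+}-\norm{U_-}$, where $U_\pm$ are its positive and negative parts. This map is $2$-Lipschitz, and it sends $T_i(x)$ to $x_i$ when $x$ is absorbed. \qed

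\section{Proof of Proposition \ref{prop:two}}\label{app:two}

\begin{lemma}\label{lem:half}
Suppose that a layer uses a $(K,1/4)$-expander and the threshold $b=8$. If $\norm{z}_0\le K$, then $\norm{z'}_0\le\norm{z}_0/2$.
\end{lemma}

\begin{proof}
Let $S'\subset S$ be the supports of $z'$ and $z$. At most $D|S|/8$ buckets contain more than $8$ elements of $S$. By Proposition \ref{prop:scatter}(iv), each $i\in S'$ lies in at most $D/2$ other buckets. Hence
\[
\tfrac34D|S'|\le|N(S')|\le\tfrac18D|S|+\tfrac12D|S'|.\qedhere
\]
\end{proof}

Take $J=1+\log_2k$ layers with threshold $8$. In layer $t$ use a $(K_t,1/4)$-expander, where $K_t=2^{1-t}k$. By Lemma \ref{lem:half}, for $x\in\Model_k$ the input of layer $t$ has at most $2^{1-t}\norm{x}_0$ non-zero entries, and $x$ is absorbed.

To each block of layer $t$ apply the matrix of Proposition \ref{prop:inner} with $b=\lceil\bar b_t\rceil$, restricted to the columns of the bucket. Its prime satisfies $q_t\le Ct^C\log n$. Use the constant $\delta/3$ in Propositions \ref{prop:inner} and \ref{prop:scatter}.

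The blocks are $\bar b_t$-sparse for \emph{every} signal. So the matrices preserve all distances in the range of $T$ up to a factor $1\pm\delta/3$, and the composition satisfies \eqref{eq:lower} and \eqref{eq:upper}. Decoding each block and then inverting $T$ is $16$-robust.

\paragraph{(i)}
With the systems (G2), we have
\[
m\le\sum_tcK_t^2(\log n)^{12}q_t^2\le Ck^2(\log n)^{14}.
\]
Each non-zero input of layer $t$ creates at most $D_tq_t$ non-zero outputs. Hence, for $x\in\Model_k$,
\[
\norm{\Psi(x)}_0\le\sum_t2^{1-t}\norm{x}_0\,c(\log n)^4q_t\le C(\log n)^5\norm{x}_0.
\]

\paragraph{(ii)}
Since $\log(16n/K_t)\le t\log(16n/k)$, we have $H(n/K_t)\le H(n/k)^4\exp(4(\log t)^3)$. With the systems (G3), it follows that
\[
m\le Ck(\log n)^2H(n/k)^c\sum_{t\ge1}2^{-t}t^C\exp\big(c(\log t)^3\big),
\]
and the series converges.

\paragraph{Operation counts.}
All soft ranks of a bucket are obtained by sorting its entries and taking partial sums of $|z_j|^{4p}$. So encoding and decoding cost $(\log n)^C$ operations per edge and per output. There are $n\sum_tD_t$ edges, which gives the stated bounds. \qed

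\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

By padding with zeros, we may assume that $k$ and $n$ are powers of two. We use the constant $\delta/6$ in each of the three stages.

\paragraph{First stage.}
We run one round for each $K=k,k/2,\dots,1$. The round consists of $D$ layers with threshold $2D$, one for each partition in (G1). Each partition is viewed as a system of degree one.

Suppose that the support $S$ at the start of the round has fewer than $2K$ elements, and let $S'$ be the support at its end. By Proposition \ref{prop:scatter}(iv), each of the $D$ buckets of an index in $S'$ contains more than $2D$ elements of $S$. Thus
\[
|N(S')|\le\frac{D|S|}{2D}<K,
\]
and (G1) forces $|S'|<K$. By induction, every $x\in\Model_k$ is absorbed.

The resulting map $T$ has $J=D(1+\log_2k)\le(\log n)^c$ layers and at most $4kD$ blocks. For every signal, each block has at most $k_1$ non-zero entries, where $k_1\le(\log n)^C$ is the least power of two above $2D(1+J^2)^{1/\eta}$. For $x\in\Model_k$ we also have $\norm{T(x)}_0\le Jk$.

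\paragraph{Second stage.}
Pad the block of each bucket $B$ with zeros, to the least power of two that is at least $\max(|B|,k_1)$. Apply to it the operator of Proposition \ref{prop:two}(i) of order $k_1$. The logarithm of the padded length is at most $C\log n$. The total output therefore has length at most
\[
CkDk_1^2(\log n)^{14}\le k(\log n)^C.
\]
For $x\in\Model_k$, it has at most $CJk(\log n)^5$ non-zero entries. Round this last bound up to a power of two $k_2\ge k$. Pad the output to a length $n_2\ge k_2$ that is a power of two, with $n_2/k_2\le(\log n)^C$.

\paragraph{Third stage.}
Apply the operator of Proposition \ref{prop:two}(ii) of order $k_2$ on $\RR^{n_2}$. We have $\log n_2\le C\log n$. We also have $H(n_2/k_2)^c\le C\log n$, because $(\log\log\log n)^3=o(\log\log n)$. The final dimension is thus
\[
m\le Ck_2(\log n)^3\le CkJ(\log n)^8\le Ck(\log n)^c.
\]
The exponent is absolute, since $J$ depends neither on $p$ nor on $\delta$.

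\paragraph{RIP and decoding.}
Each stage is $(1+\delta/6)$-Lipschitz on its whole domain. Each has the lower bound $1-\delta/6$ on the vectors that it receives from $\Model_k$. Since $(1+\delta/6)^3\le1+\delta$ and $(1-\delta/6)^3\ge1-\delta$, the composition satisfies the RIP.

For $x\in\Model_k$, decoding the stages in reverse order gives successive errors of at most $16\norm{e}$, $256\norm{e}$ and $512\norm{e}$. This proves \eqref{eq:iop} with $L=512$.

The first stage has $nJ$ edges. The padded blocks and the outputs of the second stage have total length at most $n(\log n)^C$. By Proposition \ref{prop:two}, encoding and decoding take $n^{1+o(1)}$ operations. \qed

\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}

We replace the matrix $\Phi$ by the plain sum of each block. It suffices to obtain the RIP with constant $C_p\delta$ for all small $\delta$, since $\delta$ can then be rescaled.

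\paragraph{Reduction to sparse inputs.}
Let $R:\RR^n\to\RR^n$ be the deposit of a single layer with the single bucket $[n]$ and threshold $k$. By \eqref{eq:layer}, $R$ fixes $\Model_k$. By Proposition \ref{prop:scatter}, it is $(1+\delta)$-Lipschitz and takes its values in $\Model_{\bar k}$, where $\bar k\le Ck$ is a power of two.

If $2\bar k>n$, the identity map proves the theorem. Otherwise it is enough to build a map that preserves distances on $\Model_{\bar k}$ up to a factor $1\pm C_p\delta$, and to compose it with $R$.

\paragraph{Expanders.}
We recall the standard existence argument. Let $K\le n$ and $0<\varepsilon\le1/4$. Put $D=\lceil\varepsilon^{-1}\log(\ee n/K)\rceil$ and $M=\lceil\ee^3K/\varepsilon\rceil$, so that $\varepsilon D\ge1$. Take as buckets the fibres of $D$ independent uniform maps $[n]\to[M]$.

For a set of size $\ell\le K$, reveal its $D\ell$ edges one at a time. Each lands in a bucket already met with conditional probability at most $\ell/M$. So the set violates expansion with probability at most $(\ee\ell/(\varepsilon M))^{\varepsilon D\ell}$. The total failure probability is at most
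\[
\sum_{\ell=1}^K\Big(\frac{\ee n}{\ell}\Big)^\ell\Big(\frac{\ell}{\ee^2K}\Big)^{\varepsilon D\ell}\le\sum_{\ell\ge1}\Big(\frac{\ee n}{K}\,\ee^{-2\varepsilon D}\Big)^\ell\le\sum_{\ell\ge1}\ee^{-\ell}<1.
\]
We obtain a $(K,\varepsilon)$-expander with at most $c\varepsilon^{-2}K\log(\ee n/K)$ buckets.

By Hall's theorem, if $|S|\le K$, each $i\in S$ can be assigned $\lfloor(1-\varepsilon)D\rfloor$ of its buckets, with no bucket assigned twice. We call this an \emph{ownership} for $S$. Each $i\in S$ then lies in at most $2\varepsilon D$ buckets that it does not own.

\paragraph{The operator.}
Take $J=1+\log_2(2\bar k)$ layers with threshold $8$. In layer $t$ use such a $(K_t,\varepsilon_t)$-expander, where
\[
K_t=2^{2-t}\bar k,\qquad\varepsilon_t=\eta^p\,t^{-2}\,\bar b_t^{\,1-p}\le1/4.
\]
By Lemma \ref{lem:half}, all vectors of $\Model_{2\bar k}$ are absorbed. Let $\Sigma$ be the linear map that replaces each block by the sum of its entries. As $1/\varepsilon_t\le Ct^C$, the number of outputs of $\Sigma\circ T$ is at most
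\[
C\bar k\sum_{t\ge1}2^{-t}t^C\big(\log(\ee n/\bar k)+t\big)\le Ck\log(\ee n/k).
\]

Fix $x,x'\in\Model_{\bar k}$ and put $w=T(x)-T(x')$. Let $S_t$ be the union of the supports of the two inputs of layer $t$. Then $|S_t|\le K_t$, and we fix an ownership for $S_t$. For a bucket $B$ of layer $t$, let $F_B$ be the set of $i\in S_t\cap B$ that do not own $B$. Define a seminorm on deposits by
\[
Q(u)^p=\sum_tQ_t(u^t)^p,\qquad Q_t(u^t)^p=\sum_B\Big(\sum_{i\in F_B}|u^t_{iB}|\Big)^p.
\]
Let $w^\circ$ be the restriction of $w$ to the owned edges. Each bucket has at most one owner, so $\norm{\Sigma w^\circ}=\norm{w^\circ}$. Both $\norm{w-w^\circ}$ and $\norm{\Sigma(w-w^\circ)}$ are at most $Q(w)$. Hence
\[
\big|\norm{\Sigma w}-\norm{w}\big|\le2Q(w).
\]
By Proposition \ref{prop:scatter}, and since $\eta\le\delta$, it remains to prove that $Q(w)\le C_p\eta\norm{x-x'}$.

\paragraph{The edges that are not owned.}
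Let the signal follow the segment from $x'$ to $x$, which lies in $\Model_{2\bar k}$. The sets $F_B$ stay fixed. Consider layer $t$ at a parameter $\theta$ where the estimates of Appendix \ref{app:scatter} hold, and keep the notation of that appendix.

Let $A_B$ be the set of indices with $u_{iB}\ne0$. It has at most $\bar b_t$ elements, and $\dot u_{iB}=0$ outside it. By \eqref{eq:layer}, \eqref{eq:sdot} and \eqref{eq:sigmadot}, for $i\in A_B$ we have
\begin{equation}\label{eq:edge}
D^{1/p}|\dot u_{iB}|\le C_pf_i+C_p\eta\,\omega_{iB}(P_B|v|)_i,\qquad\text{where }f_i=|v_i|+G_i.
\end{equation}
Moreover $\norm{f}\le C_p\norm{v}$, by \eqref{eq:G} and $W_i\le2^p$.

For the first term of \eqref{eq:edge}, each index belongs to at most $2\varepsilon_tD$ of the sets $F_B$. H\"older's inequality gives
\[
\frac1D\sum_B\Big(\sum_{i\in F_B\cap A_B}f_i\Big)^p\le2\varepsilon_t\bar b_t^{\,p-1}\norm{f}^p.
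\]

For the second term we choose another ownership, for the support of the current input $z(\theta)$. This support also has at most $K_t$ elements. In each bucket write $|v|=v^{B,1}+v^{B,2}$, where $v^{B,1}$ is the entry of the new owner, or zero if there is none. Apply Lemma \ref{lem:bucket} with $\gamma=1$ to $v^{B,1}$, which has at most one non-zero entry. Apply it with $\gamma=p$ to $v^{B,2}$, after H\"older's inequality on $A_B$. Since $\omega_{iB}\le2$, we obtain
\[
\Big(\sum_{i\in A_B}\omega_{iB}(P_B|v|)_i\Big)^p\le C_p\sum_{j\in B}\omega_{jB}^p|v_j|^p+C_p\bar b_t^{\,p-1}\norm{v^{B,2}}^p.
\]
We also have $\sum_B\norm{v^{B,2}}^p\le2\varepsilon_tD\norm{v}^p$. Combining these bounds with \eqref{eq:G} and the choice of $\varepsilon_t$ gives
\[
Q_t(\dot u^t)^p\le C_p\eta^p\sum_iW_i|v_i|^p+C_p\varepsilon_t\bar b_t^{\,p-1}\norm{v}^p\le C_p\eta^p\big(E_t+t^{-2}\norm{v^t}^p\big).
\]
By \eqref{eq:total}, $Q(\dot u)\le C_p\eta\norm{x-x'}$ for almost every $\theta$. Since $Q$ is a fixed seminorm, integration over $\theta$ gives $Q(w)\le C_p\eta\norm{x-x'}$, as required. \qed

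\end{document}
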